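# Distribution-Free Regression Functions Are Chains of Conditional CDFs

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty about an outcome is easy to quantify once the outcome can be mapped to a known reference law. For one outcome, collaborating networks learn such a map, the cumulative distribution function (CDF), by classification. For several outcomes one can chain conditional CDFs, but a chain must put the outputs in some order. We prove that regression offers no exact alternative. Each output is taken to be the population minimizer of squared error, cross-entropy, or a regular strongly convex scalar loss. Its training inputs and targets may be built from the outcome by any fixed randomized mechanism whose inputs cover the data. Suppose that the law of the outputs is the same for all data densities in a sup-norm neighborhood, however small. We show that, after constant and duplicate outputs are deleted, the outputs are increasing transformations of a chain of conditional CDFs. No monotonicity or continuity in the input is assumed, and the reference law is arbitrary. Consequently, two such outputs cannot share a training mechanism, and an invertible map with two or more of them cannot treat its outputs symmetrically. For bounded targets and a shared mechanism with bounded coverage ratio, we also obtain a positive, dimension-free floor on the worst-case calibration error.

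## 1. Introduction

The CDF of a continuous outcome $Y$ has two useful properties. It is a regression function, because $F(z)$ is the mean of the label $1\{Y\le z\}$. It is also distribution-free, because $F(Y)$ is uniform whatever the law of $Y$. The first property makes $F$ learnable by ordinary supervised training. The second turns its inverse into calibrated intervals and an exact sampler.

The collaborating networks (CN) of Zhou et al. (2021) use both properties: a network $g$ classifies threshold comparisons, and a network $f$ inverts $g$. Their Appendix E considers multiple outputs. It proposes a chain of conditional CDFs and points out that the chain depends on an ordering. It then suggests learning one joint classifier, which would need no ordering, and leaves the construction of a matching inverse CDF unresolved. The same question underlies multivariate ranks and one-step generative models: **which distribution-free maps can be learned by regression?**

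In this manuscript we answer the question for population minimizers of regular coordinatewise losses, with fixed training mechanisms (Definition 1). A nonconstant scalar function of this kind that is distribution-free on an open set of densities is a conditional CDF, up to a fixed increasing transformation (Theorem 1). Several such functions that are jointly distribution-free, none duplicating another, form a chain (Theorem 2). If the map is also invertible, it is a Rosenblatt transform in a fixed coordinate system, where each coordinate may be chosen according to the values of the earlier ones.

Within this class, the chain is therefore the only exact extension of CN. Changing the labels, the corruption of the inputs, the loss or the reference law cannot remove the ordering. Section 5 develops these consequences and gives one for approximate calibration. Proofs are sketched in the text and completed in the appendices.

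## 2. Related Work

Rosenblatt (1952) and Knothe (1957) showed that a chain of conditional CDFs transports a continuous law to the uniform law. This construction underlies autoregressive flows (Papamakarios et al., 2021), and Covington and Miller (2026) study it on standard Borel spaces. These results show that chains are distribution-free. We prove a converse.

Most multivariate versions of the CDF keep only one of its two properties. The joint CDF is a regression function, but its law at the outcome depends on the copula (Genest and Rivest, 2001). The geometric rank is also a regression function (Chaudhuri, 1996; Koltchinskii, 1997). Ranks based on the map of Brenier (1991) are distribution-free, but they solve a global transport problem (Chernozhukov et al., 2017; Hallin et al., 2021). The closest observation to ours is by Hallin and Konen (2024). They note that geometric and transport ranks cannot coincide in general, because the first solve a linear equation and the second a nonlinear one. That argument compares two specific gradient maps. On the line, Birnbaum and Rubin (1954) studied the structure of distribution-free goodness-of-fit statistics.

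In conformal prediction, Guan (2023) showed that a kernel-weighted CDF of the scores can lose even marginal coverage, and Hore and Barber (2023) restore coverage by randomization. Corollary 4 identifies the fixed weights that are exactly calibrated at the population level.

In generative modeling, flow matching evaluates a regression function many times (Lipman et al., 2023), while consistency models use targets that depend on the network (Song et al., 2023). Tsimpos et al. (2026) study obstructions to one-step flows built from unpaired data. Balakrishnan (2026) proves statistical lower bounds for estimating any valid transport map.

Compared with these works, we fix neither the map nor the training mechanism, and we derive the triangular structure from distribution-freeness. To our knowledge this characterization is new, even for one output. The proof borrows two classical tools: weighted energy estimates in the style of Carleman, and the lattice of invariant densities of a Markov operator (Foguel, 1969).

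## 3. Preliminaries

### 3.1 Notation

The outcome $Y$ lies in a standard Borel space $\Omega$ with a base probability law $\lambda$. When there are covariates, the statements apply at each fixed covariate value. We write $\nu(\phi)=\int\phi\,d\nu$. Equalities and measurability are understood up to $\lambda$-null sets.

Let $\mathcal P$ be a convex open subset of $L^\infty(\lambda)$ that consists of positive functions and contains $1$. A ball $\{\|p-1\|_\infty<r\}$ with arbitrarily small $r$ is allowed. Each $p\in\mathcal P$ is bounded away from zero and defines a data law $P=p\lambda/\lambda(p)$.

Let $\mathcal F$ be a $\sigma$-field, and let $\lambda^z$ be the conditional law given $\mathcal F$ at the point $z$. Let $U$ be a score that, under $\lambda$, is uniform on $(0,1)$ and independent of $\mathcal F$. The *conditional CDF* of $U$ given $\mathcal F$ is

$$F_p^{U|\mathcal F}(z)=\frac{\lambda^z\big(p\,1\{U\le U(z)\}\big)}{\lambda^z(p)}.\tag{1}$$

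Under $P$, this function is uniform given $\mathcal F$. We will often use the special case

$$F_p^{U|\mathcal F}=U+s1_E\,U(1-U)\quad\text{for }p=1+s1_E(1-2U),\ E\in\mathcal F.\tag{2}$$

### 3.2 Functions Learned by Regression

A fixed randomized mechanism turns $Y$ into a training input $Z\in\Omega$ and a target $T$. A network minimizes $\mathbb E\,\ell(g(Z),Z,T)$ and is then evaluated at outcomes. As in the fixed-point analysis of Zhou et al. (2021), we study the population minimizer with unlimited capacity.

Let $K(z,\cdot)$ be the law of $Y$ given $Z=z$ when $Y\sim\lambda$. When $Y\sim P$, this conditional law is proportional to $p(y)K(z,dy)$. We require the inputs to cover the data, meaning that $\lambda$ is absolutely continuous with respect to the law of $Z$. This implies $\lambda K\ll\lambda$. Setting $V(z,y,a)=-\partial_a\mathbb E[\ell(a,Z,T)\mid Z=z,Y=y]$ leads to the following definition.

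**Definition 1.** A *training rule* consists of a Markov kernel $K$ on $\Omega$ with $\lambda K\ll\lambda$ and a measurable function $V(z,y,a)$, twice continuously differentiable in $a\in\mathbb R$, such that for some constant $C$,

$$C^{-1}\le-\partial_aV\le C,\qquad|\partial_a^2V|\le\frac{C}{1+a^2},\qquad v(z):=\int|V(z,y,0)|\,K(z,dy)\in L^2(\lambda).\tag{3}$$

Its output $g^p(z)$ is the unique root $a$ of

$$\int V(z,y,a)\,p(y)\,K(z,dy)=0.\tag{4}$$

We write $g$ for $g^p$ at $p=1$.

Squared error and cross-entropy both produce a conditional mean. They are covered by $V=t(z,y)-a$, where $t(z,y)=\mathbb E[T\mid Z=z,Y=y]$. The same holds for each coordinate of a vector least-squares fit or a softmax classifier.

| Method | Input $Z$ | Target $T$ |
|---|---|---|
| CN $g$-loss | threshold independent of $Y$ | $1\{Y\le Z\}$ |
| Joint classifier | point independent of $Y$ | orthant of $Y-Z$ |
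| Geometric rank | point independent of $Y$ | direction of $Z-Y$ |
| Denoiser | $Y$ plus noise | $Y$ |
| Step $j$ of a chain | $Y_1,\dots,Y_{j-1}$, then fresh coordinates | $1\{Y_j\le Z_j\}$ |

In the first row $K(z,\cdot)=\lambda$ for every threshold law that covers the data. Drawing the thresholds from a learned $f$ therefore does not change the rule.

The *copied $\sigma$-field* of a rule is

$$\mathcal I=\{E: K(z,E)=1_E(z)\text{ for almost every }z\}.$$

It holds the information about $Y$ that passes unchanged into $Z$. It is trivial when $Z$ is independent of $Y$. In step $j$ of a chain it is generated by $Y_1,\dots,Y_{j-1}$.

## 4. Distribution-Free Function Learning

Consider $m$ training rules, with outputs $g^p=(g_1^p,\dots,g_m^p)$ and copied $\sigma$-fields $\mathcal I_1,\dots,\mathcal I_m$.

**Definition 2.** The rules are *distribution-free*, with reference law $\mu$, if $g^p(Y)\sim\mu$ whenever $Y\sim P$ and $p\in\mathcal P$. Equivalently, for all bounded measurable $\Phi$,

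$$\lambda\big(\Phi(g^p)\,p\big)=\mu(\Phi)\,\lambda(p).\tag{5}$$

They are *non-redundant* if, under $\mu$, no coordinate is constant or is a function of a single other coordinate.

Redundant outputs can be deleted one at a time until none remain. If $\Omega$ is a cube and $\mathcal P$ is a ball, it is enough to assume (5) for smooth $p$. Indeed, (5) for continuous $\Phi$ passes to almost everywhere limits of densities with common upper and lower bounds.

An ideal collaborating pair satisfies both parts of Definition 2. For $Q$ uniform on $(0,1)^m$, such a pair has

$$f^p(Q)\sim P\qquad\text{and}\qquad g^p(f^p(Q))=Q.\tag{6}$$

Then $\mu$ is uniform on the cube, and $g$ is also injective off a null set.

### 4.1 Theoretical Results for One Output

**Theorem 1.** *Suppose that a training rule is distribution-free and that $\mu$ is not a point mass. Then $\mu$ has a density, and its CDF $M$ is strictly increasing on $\{0<M<1\}$. Under $\lambda$, the score $U=M(g)$ is uniform and independent of $\mathcal I$. Moreover,*

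$$M(g^p)=F_p^{U|\mathcal I}\qquad\text{for every }p\in\mathcal P.$$

The space $\Omega$ was given no order. The theorem produces one, through a score $U$ that does not depend on the data law.

*Sketch of Theorem 1.* Perturb the density to $1+s\phi$, and let $S\phi$ be the derivative of the output. The second derivative of (5) bounds $S\phi$ in terms of $\phi-B\phi$, where $B$ is a Markov kernel equivalent to $K$. At the level $\{g=u\}$, the bound can be taken from either side: it needs only the values of $\phi-B\phi$ below that level, or only those above it.

The closed range of $\phi\mapsto\phi-B\phi$ is cut out by one linear constraint per cell of $\mathcal I$. It follows that, within a cell, $S\phi$ at a given level depends on $\phi$ through a single number. The first derivative of (5) shows that this number is the derivative of a CDF. Finally, a continuity argument shows that the order stays fixed as $p$ moves. Appendix A gives the details. ∎

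### 4.2 Theoretical Results for Multiple Outputs

Theorem 1 applies to each output separately. Write $M_j$ for the marginal CDFs of $\mu$, and set $U_j=M_j(g_j)$. The joint law forces the conditioning to be nested.

**Theorem 2.** *Suppose that $m$ training rules are distribution-free and non-redundant. Then $\mu$ is the product of its marginals. There are $\sigma$-fields $\mathcal H_1\subset\dots\subset\mathcal H_m$ and a measurable, outcome-dependent permutation $(\tau_1,\dots,\tau_m)$ such that the following hold with $W_r=U_{\tau_r}$.*

1. *The variables $\tau_1,\dots,\tau_r$ and $W_1,\dots,W_{r-1}$ are $\mathcal H_r$-measurable. Under $\lambda$, $W_r$ is uniform and independent of $\mathcal H_r$.*
2. *For every $p\in\mathcal P$ and every $r$, we have $M_{\tau_r}(g_{\tau_r}^p)=F_p^{W_r|\mathcal H_r}$.*
3. *If $g$ is injective off a null set, then $\mathcal H_r=\sigma(W_1,\dots,W_{r-1})$. In particular, $\mathcal H_1$ is trivial and $\tau_1$ is constant.*

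Under part 3, the map $(M_j(g_j^p))_j$ is the Rosenblatt transform of the law of $(W_1,\dots,W_m)$ under $P$, with its outputs rearranged by $\tau$.

The description is sharp. Given any system satisfying part 1, let $K_j(z,\cdot)$ be the conditional law given $\mathcal H_r$ on $\{\tau_r=j\}$, and let $t_j(z,y)=1\{U_j(y)\le U_j(z)\}$. These rules produce the conditional CDFs in part 2, which are jointly uniform by Rosenblatt's argument.

*Sketch of Theorem 2.* For two outputs, the first derivative of (5) describes a flow in the unit square from a point mass to the reference law. One output supplies the horizontal flow and the other supplies the vertical flow.

Examining the flow on the lines through the point mass leaves three cases. Either output 2 conditions on output 1, or output 1 conditions on output 2, or both flows lie on graphs. The third case forces redundancy. The first two define a relation without cycles, and this relation is the order $\tau$. Appendix B gives the details. ∎

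## 5. Consequences

The results of this section are proved in Appendix C.

### 5.1 Shared Inputs and Symmetry

**Corollary 3.** *Assume the hypotheses of Theorem 2, with $m\ge2$.*

1. *The copied $\sigma$-fields $\mathcal I_1,\dots,\mathcal I_m$ are pairwise different. In particular, no two rules share a kernel, and at most one uses inputs independent of the outcome.*
2. *Suppose also that $g$ is injective off a null set. Let $\varsigma$ be a $\lambda$-preserving Borel bijection of $\Omega$, and let $\pi$ be a permutation such that $g_j^{p\circ\varsigma}=g_{\pi(j)}^p\circ\varsigma$ for all $j$ and all $p$ near $1$. Then $\pi$ fixes $\tau_1$.*

By part 1, the outputs of a single multi-label classifier or vector least-squares fit never satisfy (6) for all $p\in\mathcal P$ when $m\ge2$. By part 2, separate rules can satisfy (6) only by singling out one output.

On $[0,1]^m$ with $m\ge2$ and uniform $\lambda$, four properties are thus incompatible: being fitted by training rules, being distribution-free and non-redundant, being invertible, and being equivariant under coordinate permutations. Any three can be achieved.

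| Property given up | A map with the other three |
|---|---|
| Fitted by training rules | Brenier map to the uniform law |
| Distribution-free | Vector of marginal CDFs |
| Invertible | Chain on the sorted coordinates, conditional on their ordering |
| Equivariant | Rosenblatt transform |

### 5.2 Labels and Reference Laws

**Corollary 4.** *Assume the hypotheses of Theorem 1, with $V=t(z,y)-a$.*

1. *The quantile function $M^{-1}$ is a bounded ratio of two affine functions. In particular, $\mu$ is not Gaussian.*
2. *If $\mu$ is uniform on $(0,1)$, then $K(z,\cdot)$ is the conditional law given $\mathcal I$, and $t(z,y)=1\{U(y)\le U(z)\}$ for $\lambda(dz)K(z,dy)$-almost every pair.*

The threshold label of CN is therefore forced by exact calibration. Part 2 also applies to the kernel-weighted score CDFs of localized conformal prediction. Their population versions are exactly uniform throughout $\mathcal P$ only if the weighting amounts to conditioning on a partition.

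### 5.3 Approximate Calibration

For a shared mechanism, the obstruction persists when a small error is allowed. Call $C$ a *coverage ratio* if $\lambda K\le C\lambda$. This holds whenever the density of $\lambda$ relative to the law of the training inputs is at most $C$.

**Proposition 5.** *For every $C\ge1$ and $r\in(0,1)$ there is $\varepsilon(C,r)>0$ with the following property. Take any $(\Omega,\lambda)$ and any two least-squares rules that share a kernel with coverage ratio $C$ and have $|t_1|,|t_2|\le C$. Then, for some $p$ with $\|p-1\|_\infty<r$, the law of $g^p(Y)$ under $P$ is at 1-Wasserstein distance at least $\varepsilon(C,r)$ from the uniform law on $(0,1)^2$.*

The constant does not depend on the space, the kernel or the targets. Our proof is by compactness and gives no numerical value for it.

## 6. Discussion and Conclusion

We have shown that, among the training rules of Definition 1, exact distribution-freeness characterizes chains of conditional CDFs. For these rules, the ordering in the multi-output version of CN cannot be removed.

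The hypotheses also show where an exact, invertible and order-free method has to differ. It can use targets that depend on the data law, evaluate a network repeatedly, or involve the Jacobian in its loss. Our theorems do not cover those methods. They also do not cover nonsmooth losses, coupled vector losses whose minimizers are not conditional means, or non-injective readouts that combine several fitted functions. Extending the classification to these cases, and obtaining explicit rates for approximate calibration, remain open.

## Appendix A. Proof of Theorem 1

Throughout, $\phi$ is bounded and measurable, $\Phi'\in C_c^\infty(\mathbb R)$, and $\lambda^z$ is the conditional law given $\mathcal I$.

### A.1 Two Identities

With $V$ and its derivatives evaluated at $(z,y,g(z))$, set $D(z)=-\int\partial_aV\,K(z,dy)$ and

$$S\phi(z)=\frac{\int V\,\phi(y)K(z,dy)}{D(z)},\qquad B\phi(z)=\frac{-\int\partial_aV\,\phi(y)K(z,dy)}{D(z)},\qquad c(z)=\frac{\int\partial_a^2V\,K(z,dy)}{D(z)}.$$

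By (3), $B$ is a Markov kernel with $B(z,\cdot)$ equivalent to $K(z,\cdot)$, and $|c|\le C^2/(1+g^2)$.

Along any closed segment in $\mathcal P$, the output and its first derivative are bounded by a constant times $v$. The second derivative is bounded by a constant times $v+v^2$. In particular, $g$ and $S\phi$ lie in $L^2(\lambda)$. Implicit differentiation of (4) at $s=0$ gives

$$\partial_sg^{1+s\phi}=S\phi,\qquad\partial_s^2g^{1+s\phi}=c(S\phi)^2-2\,S\phi\,B\phi.$$

We may therefore differentiate (5) once and twice, obtaining

$$\lambda\big(\Phi'(g)S\phi\big)=\lambda\big((\mu(\Phi)-\Phi(g))\phi\big),\tag{7}$$

$$\lambda\Big(\Phi''(g)(S\phi)^2+\Phi'(g)\big[c(S\phi)^2+2\,S\phi\,(\phi-B\phi)\big]\Big)=0.\tag{8}$$

We record two facts.

**(F1)** *If $S\phi=0$ for every $\phi$ supported in $E$, then $E$ is null.* By (7), $\Phi(g)=\mu(\Phi)$ almost everywhere on $E$, for a countable measure-determining family of $\Phi$. If $E$ were not null, $\mu$ would be a point mass.

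**(F2)** *Under $\lambda$, $g$ is independent of $\mathcal I$. The operators $S$ and $B$ commute with multiplication by bounded $\mathcal I$-measurable functions.* Such a function $w$ equals $w(z)$ almost surely under $K(z,\cdot)$, which gives the second claim. It also gives $g^{1+s1_E}=g$ for $E\in\mathcal I$. Then (5) yields $\lambda(1_E\Phi(g))=\mu(\Phi)\lambda(E)$.

### A.2 An Estimate from Either Side

Let $\mathbb L=L^2((1+g^2)\lambda)$, with norm $\|\cdot\|$. It contains all bounded functions. Its dual under the pairing $\lambda(h\psi)$ is $\mathbb L'=L^2((1+g^2)^{-1}\lambda)\subset L^1(\lambda)$.

**Lemma 6.** *Let $\psi=\phi-B\phi$, $\eta=S\phi$ and $C_1=e^{\pi(C^2+1)}$. For every Borel set $J\subset\mathbb R$,*

$$\int_{\{g\in J\}}\eta^2\,d\lambda\le C_1\int_J\min\big\{\|\psi1_{g\le u}\|^2,\ \|\psi1_{g>u}\|^2\big\}\,du.\tag{9}$$

*Proof.* Push the finite measures $\eta^2\lambda$ and $(c\eta^2+2\eta\psi)\lambda$ forward by $g$. By (8), the second image is the distributional derivative of the first. The first image therefore has a bounded density $n$. Since $n$ is integrable, its limits at $\pm\infty$ vanish, and

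$$n(u)=\lambda\big(1_{g\le u}(c\eta^2+2\eta\psi)\big)=-\lambda\big(1_{g>u}(c\eta^2+2\eta\psi)\big).$$

We have $|c\eta^2+2\eta\psi|\le(C^2+1)\eta^2/(1+g^2)+(1+g^2)\psi^2$. Hence

$$n(u)\le\|\psi1_{g\le u}\|^2+(C^2+1)\int_{-\infty}^u\frac{n(t)}{1+t^2}\,dt.$$

Gronwall's inequality gives $n(u)\le C_1\|\psi1_{g\le u}\|^2$. The same argument from the right gives the other bound. ∎

Let $\mathbb L_0$ be the closure of $\{\phi-B\phi\}$ in $\mathbb L$. By Lemma 6, the map $\phi-B\phi\mapsto S\phi$ is well defined and extends to a bounded operator $R:\mathbb L_0\to\mathbb L'$. By continuity, (9) holds for all $\psi\in\mathbb L_0$ with $\eta=R\psi$, and $R$ commutes with bounded $\mathcal I$-measurable multipliers. In particular:

**(F3)** *If $\psi\in\mathbb L_0$ vanishes on $\{g\le u\}$, so does $R\psi$. The same holds for $\{g>u\}$.*

Next, let $\Xi$ be the set of $z$ such that $V(z,y,g(z))=0$ for $K(z,\cdot)$-almost every $y$. On $\Xi$ we have $g^p=g$ for all $p$.

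Let $N\subset\mathbb R$ be Lebesgue-null, and put $E=\{g\in N\}$. By (9), every $S\phi$ vanishes on $E$, so $E\subset\Xi$. Taking $p=1+s1_E$ with small $s>0$ gives

$$\lambda(E)=\mu(N)=P(g^p\in N)\ge P(E).$$

This forces $\lambda(E)\in\{0,1\}$. The value $1$ would give $S=0$, contrary to (F1). Thus $\mu$ has a density $\rho$. By (F2), $U=M(g)$ is uniform and independent of $\mathcal I$.

### A.3 An Invariant Density

**Lemma 7.** *There is an integrable $h>0$ such that*

$$\{\phi-B\phi\}\subset\mathcal D\subset\mathbb L_0,\qquad\text{where }\mathcal D=\{\psi\in L^\infty(\lambda):\lambda^z(h\psi)=0\text{ for almost every }z\}.$$

*Proof.* The space $\mathbb L_0$ is the annihilator of $\mathcal N=\{h\in\mathbb L':B^*h=h\}$, where $B^*h$ denotes the density of $(h\lambda)B$. If $h\in\mathcal N$, then $|h|\le B^*|h|$, and both sides have the same integral. So $|h|\in\mathcal N$, and $\mathcal N$ is a closed vector lattice. For $0\le h\in\mathcal N$ we have $\lambda(h\,B1_{h=0})=0$, that is,

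$$B1_{h>0}=1\quad\text{on }\{h>0\}.\tag{10}$$

By separability, choose $0\le h\in\mathcal N$ such that every element of $\mathcal N$ vanishes on $\{h=0\}$.

We first show that $h>0$. Let $\psi$ be bounded and supported in $\{h=0\}$, and set $J_k=(k\delta,(k+1)\delta]$. Each piece $\psi1_{g\in J_k}$ lies in $\mathbb L_0$. By (F3), its image under $R$ is supported in $\{g\in J_k\}$. Summing (9) over $k$ gives $\lambda((R\psi)^2)\le C_1\delta\|\psi\|^2$. Letting $\delta\to0$ shows that $R\psi=0$.

If $\phi$ is supported in $\{h=0\}$, then so is $\phi-B\phi$, by (10). Hence $S\phi=0$. By (F1), $h>0$ almost everywhere.

Now let $h'\in\mathcal N$, $t\in\mathbb R$ and $E=\{h'>th\}$. Applying (10) to $(h'-th)^+$ gives $B1_E\ge1_E$. Both sides have the same integral against $h$, so they are equal, and $E\in\mathcal I$. Thus $h'/h$ is $\mathcal I$-measurable. It follows that $\mathcal N$ annihilates $\mathcal D$, which gives $\mathcal D\subset\mathbb L_0$.

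Finally, for $E\in\mathcal I$ we have $1_E(\phi-B\phi)=1_E\phi-B(1_E\phi)$, and this integrates to zero against $h$. So $\phi-B\phi\in\mathcal D$. ∎

### A.4 The Derivative at the Base Law

For $\psi\in\mathcal D$, define

$$\Gamma_\psi(z,u)=\lambda^z(h\psi1_{g\le u})/\lambda^z(h).$$

This function is $\mathcal I$-measurable in $z$, continuous in $u$, and bounded by $\|\psi\|_\infty$. Given $\psi,\psi'\in\mathcal D$, put

$$\chi_k=\Gamma_{\psi'}(\cdot,k\delta)\,\psi-\Gamma_\psi(\cdot,k\delta)\,\psi'.$$

Both $\chi_k1_{g\le k\delta}$ and $\chi_k1_{g>k\delta}$ lie in $\mathcal D$. Apply (F3) to the first and (9) to the second. This gives

$$\int_{\{g\in J_k\}}\big(\Gamma_{\psi'}(\cdot,k\delta)R\psi-\Gamma_\psi(\cdot,k\delta)R\psi'\big)^2d\lambda\le C_1\delta\,\|\chi_k1_{g\in J_k}\|^2.$$

The $\chi_k$ are uniformly bounded, so the right sides sum to $O(\delta)$. Letting $\delta\to0$ and using Fatou's lemma,

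$$\Gamma_{\psi'}(z,g(z))\,R\psi(z)=\Gamma_\psi(z,g(z))\,R\psi'(z).$$

Choose $\psi'=U-\lambda^z(hU)/\lambda^z(h)$. Then $\Gamma_{\psi'}(z,u)$ is the covariance of $U$ and $1_{g\le u}$ under the law proportional to $h\lambda^z$. It is strictly negative when $0<M(u)<1$. Hence there is a function $\alpha$, not depending on $\phi$, such that

$$S\phi(z)=\alpha(z)\,\Gamma_{\phi-B\phi}(z,g(z)).\tag{11}$$

The second factor is measurable with respect to $\mathcal G=\mathcal I\vee\sigma(g)$.

We now compute $\mathbb E[S\phi\mid\mathcal G]$. Apply (7) to $1_E\phi$ for $E\in\mathcal I$, and use (F2) together with

$$\mu(\Phi)-\Phi(x)=\int\Phi'(u)\big(1_{x\le u}-M(u)\big)\,du.$$

For almost every $z$ and Lebesgue-almost every $u$, we obtain

$$\rho(u)\,\mathbb E[S\phi\mid\mathcal I,\,g=u](z)=\lambda^z\big((1_{g\le u}-M(u))\phi\big).\tag{12}$$

For $\phi_0=1-2U$, the right side equals $M(u)(1-M(u))$. So $\rho>0$ almost everywhere on $\{0<M<1\}$, and $M$ is strictly increasing there. Also $\mathbb E[S\phi_0\mid\mathcal G]\ne0$, so the factor $\Gamma$ in (11) for $\phi_0$ is almost everywhere nonzero.

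By (11), $S\phi$ is therefore $S\phi_0$ times a $\mathcal G$-measurable function. Conditioning on $\mathcal G$ and using (12) identifies that function:

$$S\phi(z)=\frac{S\phi_0(z)}{U(z)(1-U(z))}\,\lambda^z\big((1_{g\le g(z)}-U(z))\phi\big).$$

Testing against a countable determining family of $\phi$ shows that, for almost every $z$ and some number $\beta(z)$,

$$V(z,y,g(z))\,K(z,dy)=\beta(z)\big(1_{g(y)\le g(z)}-M(g(z))\big)\,\lambda^z(dy).\tag{13}$$

### A.5 The Order Does Not Depend on the Data Law

Fix $p\in\mathcal P$. For $s\in[0,1]$, put $p_s=1+s(p-1)$ and $g_s=g^{p_s}$.

We may use $p_s\lambda$, normalized, as the base law. Then $K(z,\cdot)$ and $\lambda^z$ are reweighted by $p_s$, and $\mathcal P$ becomes $\mathcal P/p_s$. All hypotheses are preserved, and $\mathcal I$ is unchanged. Dividing the resulting version of (13) by $p_s(y)$ gives, for almost every $z$ and all rational $s$,

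$$V(z,y,g_s(z))\,K(z,dy)=\beta_s(z)\big(1_{L_s}(y)-M(g_s(z))\big)\,\lambda^z(dy),\qquad L_s=\{g_s\le g_s(z)\}.\tag{14}$$

By (F2), $g_s$ has law $\mu$ under $p_s\lambda^z$, normalized.

Fix a typical $z\notin\Xi$, and set $A(s)=\int|V(z,y,g_s(z))|K(z,dy)$. This function is continuous. It is also positive: if $A(s)=0$, then $g_s(z)$ solves (4) for every density, which puts $z$ in $\Xi$.

Let $k$ be the density of the absolutely continuous part of $K(z,\cdot)$ with respect to $\lambda^z$, and put $e_s(y)=V(z,y,g_s(z))k(y)$. For rational $s$, (14) says that $e_s$ takes one value on $L_s$ and another on its complement. Moreover, $\lambda^z(|e_s|)=A(s)$ and $\lambda^z(e_sp_s)=0$. The two values thus have opposite signs, and each has modulus at least

$$\frac{A(s)\inf p_s}{2\sup p_s}.$$

This bound stays away from zero on $[0,1]$. Since $e_s(y)$ is continuous in $s$, its sign is constant in $s$ for $\lambda^z$-almost every $y$. So, for rational $s$, the set $L_s$ equals $L_0$ or its complement, up to $\lambda^z$-null sets.

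The complement cannot occur. For some constant $C'$,

$$L_s\triangle L_{s'}\subset\big\{y:|g_s(y)-g_s(z)|\le C'|s-s'|\,(v(y)+v(z))\big\}.$$

Under $\lambda^z$, the law of $g_s$ is at most a constant times the nonatomic law $\mu$. Hence $\lambda^z(L_s\triangle L_{s'})\to0$ uniformly over rational $s,s'$ as $|s-s'|\to0$. Moving from $0$ to $1$ in small steps gives $L_1=L_0$. Therefore, off $\Xi$,

$$M(g^p(z))=\frac{\lambda^z(p1_{L_1})}{\lambda^z(p)}=F_p^{U|\mathcal I}(z).$$

It remains to show that $\Xi$ is null. Take $p=1+s(1-2U)$ with small $s>0$. Both $M(g^p)$ and $F_p^{U|\mathcal I}$ have mean $1/2$ under $P$, and they agree off $\Xi$. On $\Xi$, the second exceeds the first by $sU(1-U)>0$, by (2). So $\Xi$ is null. ∎

## Appendix B. Proof of Theorem 2

By Theorem 1, we may replace $g_j^p$ with $F_j^p=F_p^{U_j|\mathcal I_j}$. Then $\mu$ has uniform marginals, and non-redundancy is preserved. Write $\lambda_j^z$ for the conditional law given $\mathcal I_j$, and put $\mathcal G_j=\mathcal I_j\vee\sigma(U_j)$.

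### B.1 Two Outputs

**Lemma 8.** *For $i\ne j$, there is a partition $\Omega=D_{ij}\sqcup D_{ji}$ into sets of $\mathcal I_i\cap\mathcal I_j$ such that $E\cap D_{ij}\in\mathcal I_j$ for every $E\in\mathcal G_i$. The same holds with $i$ and $j$ exchanged.*

*Proof.* Take $(i,j)=(1,2)$, and let $\mu$ now denote the law of this pair. Let $\nu_j^y$ be the law of $(U_1,U_2)$ under $\lambda_j^y$. Its $j$th marginal is uniform. Define

$$D_{12}=\{y:\nu_2^y\text{ lies on a vertical line}\}\in\mathcal I_2,\qquad D_{21}=\{y:\nu_1^y\text{ lies on a horizontal line}\}\in\mathcal I_1.$$

**Step 1: the flow equation.** The derivative of $F_j^{1+s\phi}(z)$ at $s=0$ is

$$\int\big(1_{U_j(y)\le U_j(z)}-U_j(z)\big)\phi(y)\,\lambda_j^z(dy).$$

Differentiate (5), use the symmetry of $\lambda(dz)\lambda_j^z(dy)$ in $(z,y)$, and let $\phi$ vary. For almost every $y$, writing $x=(U_1(y),U_2(y))$, we obtain

$$\mu(\Phi)-\Phi(x)=\sum_{j=1}^2\int\partial_j\Phi(u)\,\big(1_{x_j\le u_j}-u_j\big)\,\nu_j^y(du).\tag{15}$$

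By separability, this holds for all $\Phi\in C^1([0,1]^2)$ at once. Below we take $\Phi(u)=\alpha(u_1)\beta(u_2)$.

Disintegrate $\nu_1^y(ds,dt)=ds\,\kappa_s^y(dt)$. Then $\kappa=\kappa_{x_1}^y$ is the conditional law of $U_2$ given $\mathcal G_1$. The restriction of $\nu_2^y$ to the line $\{u_1=x_1\}$ has the form $\theta(t)\,dt$, with $0\le\theta\le1$.

**Step 2: a dichotomy.** Since $U_1$ is uniform and independent of $\mathcal I_1$, the point $x_1$ is almost surely a Lebesgue point of $s\mapsto\kappa_s^y(\beta)$, for every $\beta$ in a countable dense family. Let $\alpha$ be a smooth bump with $\alpha(x_1)=1$, and rescale it so that its width tends to zero. In the limit, (15) becomes

$$\kappa(\beta)-\beta(x_2)=\int\beta'(t)\,(1_{x_2\le t}-t)\,\theta(t)\,dt.$$

The left side equals $\int\beta'(t)(1_{x_2\le t}-\kappa[0,t])\,dt$. Hence, for almost every $t$,

$$1_{x_2\le t}-\kappa[0,t]=\theta(t)\,(1_{x_2\le t}-t).\tag{16}$$

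If $\kappa$ is a point mass, then $\theta=0$. Otherwise, let $[l,r]$ be the convex hull of its support. By (16), $\kappa[0,t]\le t$ below $x_2$, and $\kappa[0,t]\ge t$ above $x_2$. Given $\mathcal G_1$, the point $x_2$ has law $\kappa$, so both inequalities hold on $(l,r)$. Thus $\kappa[0,t]=t$ there, and (16) gives $\theta=1_{(l,r)}$.

The measure $\nu_2^y$ charges at most countably many vertical lines. So $l$ and $r$ lie in a countable set determined by $\nu_2^y$. Since $U_2$ is uniform and independent of $\mathcal I_2$, almost surely $x_2\notin\{l,r\}$. But $\kappa$ has mass $l$ at $l$ and mass $1-r$ at $r$. Therefore $[l,r]=[0,1]$ and $\theta=1$.

We conclude that $\kappa$ is uniform on $D_{12}$ and is a point mass off $D_{12}$.

**Step 3: measurability.** Let $y\in D_{12}$, and let $\alpha$ be supported away from $x_1$. The $j=2$ term in (15) vanishes. Integrating the remaining equation gives, for almost every $s$,

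$$s\,\kappa_s^y(\beta)=\mu\big(1_{u_1\le s}\beta(u_2)\big)\ \text{ if }s<x_1,\qquad(1-s)\,\kappa_s^y(\beta)=\mu\big(1_{u_1>s}\beta(u_2)\big)\ \text{ if }s>x_1.$$

The second marginal of $\mu$ is uniform, so $\kappa_s^y$ is nonatomic for almost every $s$. This last property is an event in $\mathcal I_1$. By Step 2, it conversely implies $y\in D_{12}$ almost surely.

Hence $D_{12}\in\mathcal I_1\cap\mathcal I_2$, and on this set $\nu_1^y$ is Lebesgue measure. Symmetrically, $D_{21}\in\mathcal I_1\cap\mathcal I_2$, and on that set $\nu_2^y$ is Lebesgue measure. In particular, the two sets are disjoint.

**Step 4: the two sets cover $\Omega$.** Suppose that they do not, and take a typical $y$ outside both. By Steps 2 and 3, $\kappa_s^y=\delta_{\gamma(s)}$ for some function $\gamma$ and almost every $s$. Likewise, $\nu_2^y$ lies on a graph. The signed measure $\xi=(1_{x_2\le u_2}-u_2)\nu_2^y$ is therefore singular with respect to Lebesgue measure.

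Put $w(s)=1_{x_1\le s}-s$. For $\alpha$ compactly supported in $(0,1)\setminus\{x_1\}$, equation (15) reads

$$\mu(\alpha\beta)=\int\alpha'(s)\,w(s)\,\beta(\gamma(s))\,ds+\xi(\alpha\beta').\tag{17}$$

Taking $\beta(t)=t$ shows that $\gamma$ has a version of locally bounded variation on this set. It is thus differentiable almost everywhere.

Write $\mu=ds\,\mu_s(dt)$. Let $ds\,\xi_s(dt)$ be the part of $\xi$ lying over the absolutely continuous part of the first marginal of $|\xi|$. By Fubini's theorem, $\xi_s$ is singular for almost every $s$. Comparing absolutely continuous parts in (17) gives, for almost every $s$ and all $\beta\in C^1$,

$$\xi_s(\beta')-w(s)\gamma'(s)\beta'(\gamma(s))=\mu_s(\beta)-\beta(\gamma(s)).$$

Equivalently,

$$\xi_s-w(s)\gamma'(s)\,\delta_{\gamma(s)}=\big(1_{\gamma(s)\le t}-\mu_s[0,t]\big)\,dt.$$

The left side is singular and the right side is absolutely continuous, so both vanish. Then $\mu_s=\delta_{\gamma(s)}$, which contradicts non-redundancy.

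**Step 5: nesting.** Repeat Steps 1–4 with base law $P$. This gives a partition $D_{12}^p\sqcup D_{21}^p$, where $D_{12}^p$ is the set of $y$ such that $F_1^p$ is constant under $\lambda_2^y$.

With $b=\sup p/\inf p$, we have $F_1^p\le bU_1$ and $1-F_1^p\le b(1-U_1)$. On $D_{21}$, the score $U_1$ is uniform under $\lambda_2^y$, so $F_1^p$ cannot be constant there. Hence $D_{12}^p\subset D_{12}$, and symmetrically $D_{21}^p\subset D_{21}$. The two partitions coincide.

It follows that $1_{D_{12}}F_1^p$ is $\mathcal I_2$-measurable for every $p$. Take $p=1$, and then take $p$ as in (2) with $E\in\mathcal I_1$. This shows that $1_{D_{12}}U_1$ and $1_{D_{12}}1_E$ are $\mathcal I_2$-measurable. ∎

### B.2 Assembling the Chain

Say that $i$ precedes $j$ on $D_{ij}$. Let $A=D_{ij}\cap D_{jk}\cap D_{ki}$. Three uses of Lemma 8 give $E\cap A\in\mathcal I_i$ for every $E\in\mathcal G_i$. So both $A$ and $1_AU_i$ are $\mathcal I_i$-measurable. Since $U_i$ is uniform given $\mathcal I_i$, the set $A$ is null. Precedence is therefore almost surely a total order, which we list as $\tau_1,\dots,\tau_m$.

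The event $\{\tau_r=j\}$ is determined by the sets $D_{ij}$ with $i\ne j$, so it lies in $\mathcal I_j$. Define

$$\mathcal H_r=\{E:E\cap\{\tau_r=j\}\in\mathcal I_j\text{ for every }j\}.$$

This is a $\sigma$-field, and $\tau_r$ is measurable with respect to it. On $\{\tau_r=j\}$, the conditional law given $\mathcal H_r$ is $\lambda_j^z$. Thus $W_r$ is uniform given $\mathcal H_r$, and part 2 follows from Theorem 1.

Let $E\in\mathcal H_r\vee\sigma(W_r)$. Then $E\cap\{\tau_r=i\}\in\mathcal G_i$, and Lemma 8 gives $E\cap\{\tau_r=i\}\cap\{\tau_{r+1}=j\}\in\mathcal I_j$. Taking the union over $i$ shows that $E\in\mathcal H_{r+1}$. This proves part 1.

By backward induction on $r$, the scores $U_j$ with $j\notin\{\tau_1,\dots,\tau_{r-1}\}$ are independent and uniform given $\mathcal H_r$. The case $r=1$ shows that $\mu$ is a product.

Finally, suppose that $g$ is injective off a null set. By the Lusin–Souslin theorem, $(U_1,\dots,U_m)$ generates all measurable sets up to null sets. For $E\in\mathcal H_r$, write $1_E$ as a function of these scores and condition on $\mathcal H_r$. By the preceding paragraph, $1_E$ is a function of $\tau_1,\dots,\tau_{r-1}$ and $W_1,\dots,W_{r-1}$. So $\mathcal H_1$ is trivial and $\tau_1$ is constant. Induction on $r$ gives part 3. ∎

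## Appendix C. Proofs of the Consequences

*Proof of Corollary 3.* Suppose that $\mathcal I_i=\mathcal I_j$. One of the sets in Lemma 8, say $D_{ij}$, is not null. Then $1_{D_{ij}}U_i$ is $\mathcal I_i$-measurable, although $U_i$ is uniform given $\mathcal I_i$. This contradiction proves part 1.

For part 2, note that $\mathcal I_j$ is trivial if and only if $g_j^p$ is a function of $g_j$ for all $p$ near $1$. The forward direction follows from (1). Conversely, (2) then makes every $E\in\mathcal I_j$ a function of $U_j$, and $E$ is also independent of $U_j$.

The assumed symmetry gives this property to $j$ exactly when it gives it to $\pi(j)$. By Theorem 2 and part 1, the only index that has it is $\tau_1$. ∎

*Proof of Corollary 4.* Here $g^p=K(tp)/Kp$, which is a ratio of affine functions of $s$ along $p=1+s(1-2U)$. By (2) and Theorem 1, it equals $M^{-1}(U+sU(1-U))$. As $z$ ranges over a set of full measure and $s$ over a small interval, these arguments cover $(0,1)$ by open intervals. So $M^{-1}$ is locally, and hence globally, a ratio of affine functions. It has no pole at $0$ or $1$, because $g\in L^2(\lambda)$. This proves part 1.

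Now let $\mu$ be uniform. Comparing first and second derivatives of $K(tp)/Kp=F_p^{U|\mathcal I}$ along $p=1+s\phi$ gives

$$S\phi=\lambda^z\big((1_{U\le U(z)}-U(z))\phi\big),\qquad S\phi\cdot\big(K\phi-\lambda^z(\phi)\big)=0.$$

For $\phi_0=1-2U$ we have $S\phi_0>0$. Applying the second identity to $\phi_0$, $\phi$ and $\phi+\phi_0$ shows that $K\phi=\lambda^z(\phi)$. Since $S\phi=K((t-U(z))\phi)$, the first identity then identifies $t$. ∎

*Proof of Proposition 5.* Suppose that there is a sequence of examples whose worst-case errors tend to zero. Form the ultraproduct of their probability spaces, with its Loeb measure (Loeb, 1975). We use two standard properties of this space. Every bounded measurable function is almost everywhere the ultralimit of measurable functions with the same bounds. Integrals commute with such ultralimits.

The operators $K$ and $A_j\phi=K(t_j\phi)$ are uniformly bounded on both $L^1$ and $L^\infty$. They therefore induce operators on the ultraproduct satisfying

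$$K\ge0,\qquad K1=1,\qquad\|K\phi\|_1\le C\|\phi\|_1,\qquad|A_j\phi|\le CK|\phi|.$$

For every $p$ with $\|p-1\|_\infty<r$, the pair $(A_1p,A_2p)/Kp$ satisfies (5) for all Lipschitz $\Phi$, with $\mu$ uniform on the square. It is thus exactly uniform under $P$.

Start from the trivial $\sigma$-field. Repeatedly adjoin the images, under the three operators, of a countable $L^1$-dense family of bounded functions measurable so far. This produces a countably generated $\sigma$-field whose bounded functions are preserved by all three operators. Its measure algebra is that of a standard Borel probability space.

On that space, the positive operators $K$ and $CK\pm A_j$ are given by kernels. Hence $A_j\phi=K(t_j\phi)$ for some $|t_j|\le C$. We have obtained two distribution-free, non-redundant training rules with a shared kernel, contrary to Corollary 3. ∎
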